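# Rotating the Bellman Error: A Short Proof of the Batch-iFDD Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching pursuit methods grow a linear value function approximation by adding the feature best correlated with the Bellman error. For Batch-iFDD, Geramifard, Walsh, Roy and How justified this choice with a guaranteed rate of error reduction. Their argument involves three angles, a coplanarity lemma, a case analysis and a rank theorem. This paper obtains the same rate, under the same angle condition, from one plane rotation and one use of the triangle inequality for norms. The proof also gives a weight for the new feature that can be computed without knowing the value function.

## 1 Introduction

When a decision problem has too many states to tabulate, its value function is often approximated by a weighted sum of features. The most useful feature to add would point along the current approximation error, but that error is unknown. Methods such as OMP-TD [Painter-Wakefield and Parr, 2012] and Batch-iFDD [Geramifard *et al.*, 2013] use the Bellman error in its place.

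Parr *et al.* [2007] showed that a feature improves the approximation whenever its angle $\beta$ with the Bellman error is below $\arccos\gamma$, where $\gamma$ is the discount factor. Geramifard *et al.* [2013] bounded the ratio of the new error to the old by $\gamma\cos\beta+\sqrt{1-\gamma^2}\sin\beta$. Their main theorem identifies the candidate feature for which this guarantee is best.

Theirs is the only proof of this rate that we know of. It bounds the angle between the true error and the Bellman error by the sine rule, reduces a three-dimensional configuration to a coplanar one, and treats degenerate configurations separately. It then passes to the enlarged feature set through an orthogonal decomposition and an inductive rank theorem. The coplanarity step itself relies on the triangle inequality for angles [see Castano *et al.*, 2014].

Two other results are close to our approach. Fard *et al.* [2012, Lemma 3] show that adding an estimate of the Bellman error with relative error $\epsilon$ multiplies the error by at most $\gamma+\epsilon+\epsilon\gamma$. This needs only the ordinary triangle inequality. However, it gives progress only for $\sin\beta<(1-\gamma)/(1+\gamma)$, whereas the full range is $\sin\beta<\sqrt{1-\gamma^2}$. In the study of preconditioned iterations, Knyazev and Lashuk [2007, Lemma 2.3], following Neymeyr, write an inexact search direction as a linear image of the exact one. We use that device with a scaled rotation in place of their symmetric matrix. The ordinary triangle inequality then gives the full rate.

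This paper (1) proves the rate directly, with an explicit weight (Theorem 3.2), (2) deduces the main theorem of Geramifard *et al.* [2013] (Theorem 3.1), (3) extends the guarantee to Bellman errors measured at the temporal difference fixed point (Theorem 3.5), and (4) shows that two broader readings of the original statements are false (Section 4). The main proof does not depend on (3) or (4).

## 2 Preliminaries

This section fixes notation and proves the one fact about Markov chains that we need. It then describes the features among which Batch-iFDD chooses.

### 2.1 Reinforcement Learning

Fixing a policy in a finite **Markov Decision Process (MDP)** gives a state set $\mathcal S$, a transition matrix $P$, a reward vector $R$ and a discount factor $\gamma\in[0,1)$. The value function $V$ is the fixed point of the Bellman operator $T(u)=R+\gamma Pu$.

Let $d$ be a steady state distribution, so that $d^\top P=d^\top$. Norms, angles, rotations and projections all refer to the inner product
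$$\langle u,v\rangle=\sum_s d(s)u(s)v(s).$$
If $d$ vanishes at some states, we restrict all vectors to its support, which the chain never leaves.

For an approximation $\tilde V$, write
$$e=V-\tilde V,\qquad x=\|e\|,\qquad \delta=T(\tilde V)-\tilde V .$$
The vector $\delta$ is the **Bellman error**. As in Tsitsiklis and Van Roy [1997], Jensen's inequality gives $\|Pe\|^2\le\sum_{s,s'}d(s)P_{ss'}e(s')^2=x^2$. Since $e-\delta=T(V)-T(\tilde V)=\gamma Pe$, we have
$$\|e-\delta\|\le\gamma x. \tag{1}$$

### 2.2 Matching Pursuit and Batch-iFDD

The *correlation* of a vector $\phi$ with the Bellman error is
$$\eta(\phi)=\frac{|\langle\phi,\delta\rangle|}{\|\phi\|\,\|\delta\|},$$
taken to be $0$ if the denominator vanishes. The angle $\angle(\phi,\delta)$ is $\arccos\eta(\phi)$, so $\angle(\phi,\delta)<\arccos\gamma$ means $\eta(\phi)>\gamma$. A **matching pursuit (MP)** algorithm adds a candidate of greatest correlation.

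Batch-iFDD starts from binary base features $\phi_1,\dots,\phi_n$. A *feature* is a set $f\subseteq\{1,\dots,n\}$. For nonempty $f$, the vector $\phi_f$ is the conjunction of the $\phi_i$ with $i\in f$. The vector $\phi_\emptyset$ indicates that no base feature is active. Let $\mathcal F_n$ be the set of all features and $B_n$ the set of those with at most one element. If the current feature set is $\chi$, the candidates are
$$\mathtt{pair}(\chi)=\{f\cup g \mid f,g\in\chi,\ f\cup g\notin\chi\}.$$

## 3 Theoretical Results

As in the proof of Geramifard *et al.* [2013], let $\tilde V_\chi$ be the orthogonal projection of $V$ onto the span of $\{\phi_f\mid f\in\chi\}$. The error reduction due to a candidate $f$ is
$$ER(f)=\|V-\tilde V_\chi\|-\|V-\tilde V_{\chi\cup\{f\}}\|. \tag{2}$$

**Assumptions:**

**A1.** The state space is $\{0,1\}^n$.

**A2.** A single policy is being evaluated.

**A3.** The base features are the coordinates, $\phi_i(s)=s_i$.

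These are the original assumptions. Of A1 and A3, the proof uses only that features take values in $\{0,1\}$.

**Definition** For $\eta\in[\gamma,1]$, the *guaranteed rate* is
$$\zeta(\eta)=1-\gamma\eta-\sqrt{1-\gamma^2}\sqrt{1-\eta^2}. \tag{3}$$
Because $\zeta(\eta)=1-\cos(\arccos\gamma-\arccos\eta)$, it increases strictly from $0$ to $1-\gamma$ on this interval.

**Theorem 3.1** [Geramifard *et al.*, 2013] *Assume A1–A3, let $B_n\subseteq\chi\subseteq\mathcal F_n$, and take $\tilde V=\tilde V_\chi$. Every feature in $\Omega=\{f\in\mathtt{pair}(\chi)\mid\angle(\phi_f,\delta)<\arccos\gamma\}$ satisfies*
$$ER(f)\ge\zeta(\eta(\phi_f))\,x. \tag{4}$$
*The features of $\Omega$ for which this guaranteed reduction is largest are exactly*
$$f^*\in\operatorname*{argmax}_{f\in\Omega}\ \frac{\left|\sum_{s:\,\phi_f(s)=1}d(s)\delta(s)\right|}{\sqrt{\sum_{s:\,\phi_f(s)=1}d(s)}}. \tag{5}$$

The work is done in Theorem 3.2, which obtains the rate by changing a single weight. Corollary 3.3 observes that refitting all the weights does at least as well. Theorem 3.1 is then the case of binary features.

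**Theorem 3.2** *Let $\tilde V$ be any approximation and $\phi$ any vector with $\eta=\eta(\phi)>\gamma$. Put*
$$k=\sqrt{\frac{1-\eta^2}{1-\gamma^2}},\qquad \lambda=\eta-\gamma k,\qquad \xi=\operatorname{sign}(\langle\phi,\delta\rangle)\,\lambda\,\frac{\|\delta\|}{\|\phi\|}. \tag{6}$$
*Then*
$$\|V-\tilde V\|-\|V-(\tilde V+\xi\phi)\|\ge\zeta(\eta)\,x. \tag{7}$$

**Proof** Changing the sign of $\phi$ if necessary, assume $\langle\phi,\delta\rangle>0$. Since $\eta>\gamma$, we have $k<1$ and $\lambda>0$.

Let $Q$ rotate the plane of $\delta$ and $\phi$ so as to turn $\delta$ into the direction of $\phi$, while fixing the orthogonal complement of that plane. (If $\eta=1$, let $Q=I$.) Then $Q$ preserves norms and $\xi\phi=\lambda Q\delta$.

The component of $e$ in the plane turns through an angle of cosine $\eta$, and the rest of $e$ stays fixed. Hence $\langle e,Qe\rangle\ge\eta x^2$, and
$$\|e-\lambda Qe\|^2\le(1-2\lambda\eta+\lambda^2)x^2=(1-\eta^2+\gamma^2k^2)x^2=k^2x^2.$$
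The triangle inequality and Inequality 1 now give
$$\|e-\xi\phi\|\le\|e-\lambda Qe\|+\lambda\|Q(e-\delta)\|\le(k+\lambda\gamma)x. \tag{8}$$
Finally, $k+\lambda\gamma=\gamma\eta+(1-\gamma^2)k=1-\zeta(\eta)$. ∎

**Insight:** Inequality 8 splits the new error into two costs. The first comes from rotating and shortening the ideal update $e$. The second comes from using $\delta$ in place of $e$. For a general $\lambda\ge0$, they total at most $\big(\sqrt{1-2\lambda\eta+\lambda^2}+\gamma\lambda\big)x$. The factor in parentheses equals $1$ at $\lambda=0$ and has slope $\gamma-\eta$ there, which explains the condition $\eta>\gamma$. Its minimizer is the $\lambda$ of Equation 6.

For a feature matrix $\Phi$ and a new vector $\phi$, let $\Pi$ and $\Pi'$ be the orthogonal projections onto the column spans of $\Phi$ and $[\Phi\ \phi]$. These projections exist whether or not the columns are independent.

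**Corollary 3.3** *If $\tilde V=\Phi\theta$ and $\eta=\eta(\phi)>\gamma$, then $\|V-\Pi'V\|\le(1-\zeta(\eta))x$. In particular, for $\tilde V=\Pi V$,*
$$\|V-\Pi V\|-\|V-\Pi'V\|\ge\zeta(\eta)\,x. \tag{9}$$

**Proof** The vector $\tilde V+\xi\phi$ of Theorem 3.2 lies in the span of $[\Phi\ \phi]$, and $\Pi'V$ is the point of that span nearest to $V$. ∎

**Proof of Theorem 3.1** Inequality 4 is Inequality 9 with $\phi=\phi_f$. Because $\phi_f$ is binary, the ratio in Equation 5 equals $|\langle\phi_f,\delta\rangle|/\|\phi_f\|=\eta(\phi_f)\|\delta\|$. If $\Omega$ is nonempty, then $\|\delta\|$ and $x$ are positive, and neither depends on $f$. Since $\zeta$ is strictly increasing, $\eta(\phi_f)\|\delta\|$ and $\zeta(\eta(\phi_f))x$ have the same maximizers. ∎

The proof shows that Equation 5 maximizes correlation, which gives the following.

**Corollary 3.4** *Selecting features by Equation 5 is an MP algorithm.*

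This completes the main argument. Batch-iFDD as implemented fits its weights by least-squares temporal difference (TD) learning. That method estimates the **TD fixed point**, the unique fixed point of the contraction $\Pi T$, which generally differs from $\Pi V$. The guarantee also holds when the Bellman error is measured there.

**Theorem 3.5** *If $\tilde V=\Pi T(\tilde V)$ and $\eta=\eta(\phi)>\gamma$, then Inequality 9 holds, with $\delta$ and $x$ evaluated at this $\tilde V$.*

**Proof** See Appendix A.

## 4 Counterexamples

Theorems 3.4 and 3.5 of Geramifard *et al.* [2013] each assert two inequalities. The first is our Inequality 7 with an unspecified $\xi$, and Theorem 3.2 proves it for every $\tilde V$. The second is our Inequality 9. It is printed there for every $\tilde V=\Phi\theta$, but argued only for $\tilde V=\Pi V$. The examples below satisfy A1–A3. They show that Inequality 9 needs a restriction on $\theta$, and that the projections in Equation 2 cannot be replaced by TD fixed points.

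**Arbitrary weights.** Let $n=2$, $\chi=B_2$, $f=\{1,2\}$, $\gamma=1/2$ and $R=0$, and let every entry of $P$ be $1/4$. Then $V=0$, so the left side of Inequality 9 is zero. For $\tilde V=-\phi_1-\phi_2$, the values on the states $00,01,10,11$ are
$$e=(0,1,1,2),\qquad\delta=\tfrac12(-1,1,1,3).$$
Hence $\eta(\phi_f)=\sqrt3/2>\gamma$, and the right side is positive.

**TD fixed points on both sides.** Let $n=3$, $\chi=B_3\cup\{\{1,2\},\{1,3\}\}$, $f=\{1,2,3\}$ and $\gamma=1/2$. Let $P$ swap the states $011$ and $111$ and fix the other six. Give those two states weight $1$ and the others weight $100$. Normalizing these stationary weights changes none of the comparisons below.

Define $u$ and $w$ by
$$u(011)=1,\qquad u(010)=u(001)=-0.01,$$
$$w(111)=1,\qquad w(110)=w(101)=-0.01,\qquad w(100)=0.01,$$
with all other entries zero, and let $R=3u-2w$.

Both $u$ and $w$ are orthogonal to every feature in $\chi$. The TD fixed point is therefore $0$, with $\delta=R$ and $\eta(\phi_f)=2/\sqrt{13.3}>\gamma$. The value function equals $(8/3,-2/3)$ on $(011,111)$ and $2R$ elsewhere, so $x^2=68/9+1.2<80/9$.

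The seven features of $\chi\cup\{f\}$ are independent (Appendix B) and orthogonal to $u$. The new TD fixed point thus has Bellman error $cu$ for some $c$. Its error is $e'=c(I-\gamma P)^{-1}u$, which equals $(4c/3,2c/3)$ on $(011,111)$ and $2cu$ elsewhere. Since $V-e'$ is orthogonal to $u$,
$$c\,(4/3+0.04)=8/3+0.12.$$
So $c>2$ and $\|e'\|^2>80/9>x^2$: adding $f$ increases the error. By continuity, the same happens for an ergodic chain obtained by mixing $P$ with a small probability of restarting from $d$.

## 5 Conclusions

The Batch-iFDD guarantee follows from rotating the Bellman error onto the new feature and shortening it. The argument needs no angle involving the unknown error, no coplanarity lemma and no rank theorem. It also shows that the rate is achieved by a weight computed from $\gamma$, $\phi$ and $\delta$, whereas the original proof defines its weight by projecting the unknown error.

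Like the original theorem, our results concern the exact Bellman error and steady state distribution. They do not address sampling error, and they promise no progress when $\Omega$ is empty.

## A Proof of Theorem 3.5

At the TD fixed point, $\Pi\delta=0$. The vector $\psi=\phi-\Pi\phi$ therefore satisfies $\langle\psi,\delta\rangle=\langle\phi,\delta\rangle\ne0$ and $\|\psi\|\le\|\phi\|$, so $\eta(\psi)\ge\eta$. By Theorem 3.2 and the monotonicity of $\zeta$, there is a $\xi$ such that $y=\|e-\xi\psi\|$ satisfies $x-y\ge\zeta(\eta)x>0$.

Let $a=\|V-\Pi V\|$ and $b=\|V-\Pi V-\xi\psi\|$, and note that $b\ge\|V-\Pi'V\|$. We have $e=\Pi e+(V-\Pi V)$, and both $V-\Pi V$ and $\psi$ are orthogonal to $\Pi e$. Hence
$$x^2=a^2+\|\Pi e\|^2,\qquad y^2=b^2+\|\Pi e\|^2.$$
It follows that $a^2-b^2=x^2-y^2>0$ and $0<a+b\le x+y$. Therefore
$$\|V-\Pi V\|-\|V-\Pi'V\|\ge a-b=\frac{x^2-y^2}{a+b}\ge x-y\ge\zeta(\eta)x.\qquad∎$$

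## B Independence of the Features

The rank theorem of Geramifard *et al.* [2013] is used here only in the second counterexample. It follows from the standard triangularity of inclusion matrices.

**Lemma B.1** *Under A1 and A3, the functions $\phi_f$, $f\in\mathcal F_n$, are linearly independent on $\{0,1\}^n$.*

**Proof** Identify each state with the set of its nonzero coordinates. For every $f$, including $\emptyset$, we have $\phi_f(f)=1$, and $\phi_f(s)=0$ unless $f\subseteq s$. List states and features in the same order, by increasing size. The matrix $(\phi_f(s))$ is then triangular with unit diagonal. ∎
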